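\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Err}{\mathrm{Err}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}

\title{The Normal Product Density at Every Size and Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Products of Gaussian matrices serve as priors in low rank learning and as substitutes for the nuclear norm distribution. Segert and Wycoff support the substitution with an asymptotic for the density of a product of two square matrices, valid at fixed size and far in the tail. We give a formula for the density of a product of any number $L$ of real Gaussian matrices, of any shapes for which a density exists, with an error bound at every matrix of full rank. The constant in the bound depends on $L$ alone. The relative error vanishes in the tail. At a typical sample, with all widths of order $n$, the error in the log-density is $O(n)$, against a natural scale of $n^2$. For equal widths the tail asymptotic is an upper bound everywhere. The proofs rest on an exact representation of the density by $n$ independent Poisson clocks. As an application, we compute the limiting Kullback--Leibler divergence from the nuclear norm distribution to the normal product. It is smallest at the variance $4/3$ proposed by Segert and Wycoff, where it equals $0.00688\ldots$ nats per entry.
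\end{abstract}

\section{Introduction}

A recommender system writes its table of ratings as a product of two factors, and a deep linear network writes its input-output map as a product of many. If the factors receive independent normal priors, then what the model believes about the matrix itself is expressed by the density $p$ of
\begin{equation}\label{eq:product}
X=W_1W_2\cdots W_L ,
\end{equation}
where the $W_a$ have iid standard normal entries. This distribution is easy to sample, but its density is an integral of high dimension.

For two $n\times n$ factors, Theorem 3.6 of \citet{sw} says that the density of $\tau W_1W_2$ at a fixed $X$ satisfies
\begin{equation}\label{eq:sw}
\tau^{-n^2}p(X/\tau)\sim F(X)\,\tau^{-3n^2/4+n/4}e^{-\|X\|_*/\tau},\qquad \tau\to0 ,
\end{equation}
where $\|X\|_*$ is the sum of the singular values. (We use the normalization of their Appendix F.) This links the normal product to the nuclear norm distribution (NND), whose density is proportional to $e^{-\|X\|_*}$. From the exponent $3/4$ they infer, heuristically, that $\frac43W_1W_2$ should approximate the NND.

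The limit \eqref{eq:sw} holds $n$ fixed and sends every singular value of $X/\tau$ to infinity, so it concerns a region of vanishing probability. To compare priors, or to evaluate one on data, we need the density where the samples fall, with an error whose dependence on $n$ is known. Our main result, Theorem~\ref{thm:main}, supplies this for every depth and shape:
\[
\bigl|\log p(X)-\log q(X)-\Psi(X)\bigr|\le C_L\sum_{i=1}^n\log\bigl(1+N s_i^{-2/L}\bigr).
\]
Here the $s_i$ are the singular values of $X$, and $N$ is at most the largest width. The function $q$ is elementary, and $\Psi$ is elementary in the solution of a convex problem in $L-1$ variables. In the setting of \eqref{eq:sw} we also obtain two-sided bounds with explicit constants, and we use them to measure how good the $4/3$ approximation is.

\section{Background}

The link between Gaussian factors and the nuclear norm is familiar from optimization \citep{srebro}. \citet{sw} study the two resulting distributions, and \citet{tolbert} gives sampling guarantees for a related posterior.

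Several cases of $p$ are classical. When $X$ is a vector, $p$ is a Meijer $G$-function \citep[see][]{zvp}. When $L=2$, it is a matrix Bessel function of the second kind \citep{herz}, for which Laplace approximations were developed by \citet{bw}. The factors $\delta_{ij}$ in our formula \eqref{eq:q} occur in the volume of the set of balanced factorizations computed by \citet{my}; \citet{plso} relate that volume to low temperature limits. At the other extreme, \citet{tian} studies small-ball probabilities of Gaussian products. The leading tail term at fixed size is a routine Laplace computation. Our contribution is an estimate that holds at every point and is uniform in the widths, and we know of no earlier estimate of this kind for real products.

For complex factors there is an exact determinantal formula \citep{aik}, which comes from the Harish-Chandra--Itzykson--Zuber integral and does not transfer to real matrices. \citet{fl} and \citet{ks} connect complex products with biorthogonal ensembles. The latter use parameters in arithmetic progression of step $1/L$, and we borrow this choice in Appendix~\ref{app:upper}. Two further ideas have well-known precedents. Closing a first order system of integrals by integration by parts is the method of \citet{aomoto}, and our system resembles the connections that \citet{matsuo} attaches to spherical functions. A self-consistent shift of the arguments, like our vector $b$ below, appears in the large size solution of the unitary external field problem by \citet{bg}.

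\section{Theoretical Analysis}

Fix $L\ge2$. In \eqref{eq:product}, let $W_a$ have size $n_{a-1}\times n_a$, and put $n=n_0$ and $m=n_L$. After transposing we may assume $n\le m$. The product has a density on $\R^{n\times m}$ exactly when all $n_a\ge n$, which we assume. With $a$ ranging over $1,\dots,L$, set
\[
\bar n=\frac1L\sum_a n_a,\qquad \nu_a=n_a-\bar n,\qquad N=n+\max_a n_a-\min_a n_a .
\]
We say that the widths are \emph{equal} if $\nu=0$. Throughout, $X$ has full rank, with singular values $s_1,\dots,s_n$, and $r_i=s_i^{2/L}$. Repeated singular values are allowed.

\subsection{Basic Properties}

Let $P_0=I$ and $P_a=(W_1\cdots W_a)(W_1\cdots W_a)^T$. Given the first $a-1$ factors, the columns of $W_1\cdots W_a$ are iid $\mathcal N(0,P_{a-1})$. Hence $P_a$ is conditionally Wishart with $n_a$ degrees of freedom. Writing $M_a=P_aP_{a-1}^{-1}$ and $P_L=XX^T$, we get
\begin{equation}\label{eq:chain}
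p(X)=\frac{(2\pi)^{-nm/2}\prod_is_i^{-m}}{\prod_{a<L}2^{nn_a/2}\Gamma_n(n_a/2)}
\int\prod_{a=1}^L(\det M_a)^{n_a/2}e^{-\frac12\tr M_a}\prod_{a=1}^{L-1}d^\times P_a .
\end{equation}
Here $d^\times P=(\det P)^{-(n+1)/2}\prod_{i\le j}dP_{ij}$ is the invariant measure on positive definite matrices, and $\Gamma_n(x)=\pi^{n(n-1)/4}\prod_{j=0}^{n-1}\Gamma(x-j/2)$. We always use this version of the density. Laplace's method, applied to \eqref{eq:chain}, produces the following function.

\begin{definition}
Let $\delta_{ij}=\sum_{a=0}^{L-1}r_i^ar_j^{L-1-a}$. The \emph{tail approximation} to $p$ is
\begin{equation}\label{eq:q}
q(X)=c_0\prod_is_i^{\bar n-m}\prod_{i\le j}\delta_{ij}^{-1/2}\,e^{-\frac L2\sum_ir_i},
\qquad
c_0=(2\pi)^{-nm/2}\prod_{a=1}^{L-1}\frac{(2\pi)^{n(n+1)/4}}{2^{n(n_a-1)/2}\Gamma_n(n_a/2)} .
\end{equation}
\end{definition}

\subsection{Exact Stochastic Representation}

The product of two scalars shows how we will handle $p/q$. In that case $p=K_0(s)/\pi$ and $q=(2\pi s)^{-1/2}e^{-s}$. Divide $K_0(ts)$ and $K_1(ts)$ by their common asymptotic $\sqrt{\pi/(2ts)}\,e^{-ts}$, and call the results $u_1(t)$ and $u_2(t)$. The Bessel recurrences become
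\[
-u_1'=s(u_2-u_1)-\frac{u_1}{2t},\qquad -u_2'=s(u_1-u_2)+\frac{u_2}{2t}.
\]
This is the Feynman--Kac equation of a clock with two positions which ticks at rate $s$. In general there is one clock for each singular value, and each clock has $L$ positions.

Let $\kappa_1(t),\dots,\kappa_n(t)$, $t\ge1$, be independent Markov chains on $\{1,\dots,L\}$, where $\kappa_i$ advances by one step modulo $L$ at rate $Lr_i/2$. Write $\E_k$ for expectation given $\kappa(1)=k$, and $\one=(1,\dots,1)$. Define
\begin{equation}\label{eq:V}
V(k)=-\frac12\sum_{i<j}\bigl(L\,1_{k_i=k_j}-1\bigr)+\sum_i\Bigl(k_i-\frac{L+1}2-\frac L2\nu_{k_i}\Bigr).
\end{equation}

\begin{proposition}\label{prop:clock}
For all widths and every $X$ of full rank,
\[
\frac{p(X)}{q(X)}=\lim_{T\to\infty}\E_{\one}\exp\int_1^TV(\kappa(t))\,\frac{dt}t .
\]
\end{proposition}

The proof is in Appendix~\ref{app:clock}. A first consequence is that, for equal widths, the tail approximation never underestimates the density.

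\begin{proposition}\label{prop:upper}
If the widths are equal, then $p(X)\le q(X)$ for every $X$ of full rank.
\end{proposition}
\begin{proof}
We show in Appendix~\ref{app:upper} that $\E_\one\exp\int_1^T2V(\kappa(t))\,dt/t\to1$. Now apply the Cauchy--Schwarz inequality in Proposition~\ref{prop:clock}.
\end{proof}

\begin{corollary}\label{cor:two}
For two $n\times n$ factors, every $n\ge1$ and every invertible $X$,
\[
\frac{c_0\,e^{-\|X\|_*}}{\prod_{i\le j}\sqrt{s_i+s_j+1}}\;\le\;p(X)\;\le\;\frac{c_0\,e^{-\|X\|_*}}{\prod_{i\le j}\sqrt{s_i+s_j}} .
\]
\end{corollary}
\begin{proof}
The right side is $q(X)$. For the left side put $\chi_i=3-2\kappa_i\in\{\pm1\}$. Then $V=-\frac12\sum_{i<j}\chi_i\chi_j-\frac12\sum_i\chi_i$ and $\E_\one\chi_i(t)=e^{-2s_i(t-1)}$. Since $1/(1+x)\le(1-e^{-x})/x$, Frullani's integral gives $\int_1^\infty e^{-a(t-1)}dt/t\le\log(1+1/a)$. By Jensen's inequality,
\[
\log\frac pq\ge-\frac12\sum_{i<j}\log\Bigl(1+\frac1{2(s_i+s_j)}\Bigr)-\frac12\sum_i\log\Bigl(1+\frac1{2s_i}\Bigr),
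\]
which implies the claim.
\end{proof}

Thus, for every $\tau>0$, the ratio of the two sides of \eqref{eq:sw} lies between $\prod_{i\le j}(1+\tau/(s_i+s_j))^{-1/2}$ and $1$, with
\[
F(X)=c_0\prod_{i\le j}(s_i+s_j)^{-1/2}.
\]
This confirms the dependence on $\tau$ found by \citet{sw} and corrects their prefactor. The expression printed in their Appendix F has a negative radicand when, for example, $n=2$ and the singular values are $16$ and $1$.

\subsection{Approximate Density for Arbitrary Widths}

When the widths differ, some positions of the clocks are favored, and $q$ needs a correction. For $r>0$ and $b\in\R^L$ with $\sum_ab_a=0$, let $z(r,b)$ be the unique solution of
\[
\prod_{a=1}^L(z+b_a)=r^L,\qquad z>-\min_ab_a .
\]
We have $z\ge r$ by the inequality of means. Also $z$ is convex in $b$, because its epigraph is a superlevel set of the concave function $\sum_a\log(z+b_a)$.

\begin{definition}
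Let $b$ be the unique minimizer in
\begin{equation}\label{eq:Lambda}
\Lambda=\min_{b:\ \sum_ab_a=0}\Bigl\{\sum_{i=1}^n\bigl(z(r_i,b)-r_i\bigr)+\frac12|b-\nu|^2\Bigr\},
\end{equation}
and put $z_i=z(r_i,b)$. The \emph{width correction} is
\begin{equation}\label{eq:Psi}
\begin{split}
\Psi(X)={}&\frac12\sum_{i,a}\nu_a\log(z_i+b_a)+\frac14\sum_{i,j}\log\frac{z_i-z_j}{r_i-r_j}\\
&+\frac14\sum_{a<c}(\nu_a-\nu_c)^2\log\frac{\nu_a-\nu_c}{b_a-b_c}+\frac L8\bigl(|b|^2-|\nu|^2\bigr)-\frac L2\Lambda .
\end{split}
\end{equation}
If $r_i=r_j$, the quotient in the second sum means $\partial_rz(r_i,b)$. Terms with $\nu_a=\nu_c$ are omitted from the third sum; its other quotients are at least $1$, by \eqref{eq:gaps} below.
\end{definition}

For equal widths, $b=0$ and $\Psi=0$. We can now state the main result, whose proof occupies Appendices~\ref{app:width} and~\ref{app:main}.

\begin{theorem}\label{thm:main}
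For each $L\ge2$ there is a constant $C_L$ with the following property. For all $n\ge1$, all widths $n_1,\dots,n_L\ge n$, and every $X\in\R^{n\times m}$ of full rank,
\[
\bigl|\log p(X)-\log q(X)-\Psi(X)\bigr|\le C_L\,\Err(X),\qquad \Err(X)=\sum_{i=1}^n\log\Bigl(1+\frac N{r_i}\Bigr).
\]
\end{theorem}

In particular $p\sim qe^\Psi$ whenever $N\sum_i1/r_i\to0$, even if the dimensions grow. In the tail the bound has the right order in both $n$ and $X$. Indeed, for equal widths and $r_1=\dots=r_n=r\to\infty$ we have $\Err\sim n^2/r$, while Appendix~\ref{app:sharp} shows that
\begin{equation}\label{eq:sharp}
\log\frac{p(X)}{q(X)}\sim-\frac{(L^2-1)\,n(n+3)}{48Lr}.
\end{equation}

The theorem is also informative at typical samples.

\begin{proposition}\label{prop:typical}
If $X$ has density $p$, then $\E\,\Err(X)\le n\bigl(4+\log(\max_an_a/\min_an_a)\bigr)$.
\end{proposition}
\begin{proof}
Let $M=\max_an_a\ge N$, so that $\log(1+N/r)\le r/M+\log(M/r)$. Since $\E\sum_ir_i^L=n\prod_an_a\le nM^L$, Jensen's inequality gives $\E\sum_ir_i\le nM$. Next, $\prod_ir_i^L=\det XX^T$ is a product of variables $\chi^2_{n_a-j}$ with $1\le a\le L$ and $0\le j<n$. From $\E\log\chi^2_k\ge\log k-2$ and $\prod_{j<n}(n_a-j)\ge(n_a/e)^n$ we get $\E\sum_i\log r_i\ge n(\log\min_an_a-3)$.
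\end{proof}

So for widths of order $n$ the typical error is $O(n)$. By contrast, $\Psi$ is at least of order $n^2$ when $|\nu|$ is of order $n$ and all $r_i=O(n)$; see the end of Appendix~\ref{app:width}. In that regime the tail approximation alone is wrong at order $n^2$.

\section{Comparison with the Nuclear Norm Distribution}

We return to two square factors. Write $\mathrm{NND}_n$ for the law on $\R^{n\times n}$ with density proportional to $e^{-\|X\|_*}$, and $\mathrm{NP}_n(c)$ for the law of $cW_1W_2$, which is a product of two factors with entries of variance $c$. Because our bounds hold pointwise, they can be averaged over $\mathrm{NND}_n$. Appendix~\ref{app:kl} does this and obtains the following.

\begin{theorem}\label{thm:kl}
For every $c>0$,
\[
\lim_{n\to\infty}\frac1{n^2}\,\mathrm{KL}\bigl(\mathrm{NND}_n\,\|\,\mathrm{NP}_n(c)\bigr)=\frac1c+\frac34\log\frac{2c}\pi+\frac{7\zeta(3)}{4\pi^2}-\frac56 .
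\]
The limit is minimized only at $c=4/3$, where it equals $\frac34\log\frac8{3\pi}+\frac{7\zeta(3)}{4\pi^2}-\frac1{12}=0.00688\ldots$
\end{theorem}

The simulations of \citet{sw} show a close fit at $c=4/3$, together with a discrepancy that persists as $n$ grows. The small but positive minimum is consistent with both observations.

\section{Discussion}

Theorem~\ref{thm:main} reduces the approximate evaluation of a normal product prior to one singular value decomposition and a convex problem in $L-1$ variables. For square factors it says that the prior is the Schatten penalty $\frac L2\sum_is_i^{2/L}$ together with the pairwise term $\frac12\sum_{i\le j}\log\delta_{ij}$, up to an error that is typically $O(n)$. The pairwise term is what separates the normal product from the NND.

We have not tracked the growth of $C_L$ with the depth. We have also shown that the error bound is sharp only in the tail. Finding the term of order $n$ at typical samples would require the fluctuations of the clocks around their mean occupation.

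\appendix

\section{Stochastic Representation Proof}\label{app:clock}

By orthogonal invariance we may take $P_L=R^L$, where $R=\diag(r_1,\dots,r_n)$. Put $S=\sum_a\tr M_a$, and for $t>0$ write
\[
\langle F\rangle=\int F\,e^{-tS/2}\prod_{a=1}^L(\det M_a)^{n_a/2}\prod_{a=1}^{L-1}d^\times P_a .
\]
Since $P_a\preceq SP_{a-1}$, we have $S^{a-L}R^L\preceq P_a\preceq S^aI$. So $S$ has compact sublevel sets, and the entries of $P_a^{\pm1}$ grow at most polynomially in $S$. This justifies the differentiations, the integrations by parts and the use of Laplace's method below.

For $k\in\{1,\dots,L+1\}^n$, take one column from each of $P_{k_1-1},\dots,P_{k_n-1}$ and define
\[
v_j=P_{k_j-1}e_j,\qquad D_k=\det[v_1,\dots,v_n],\qquad Z_k(t)=\langle D_k\rangle .
\]
Then $D_\one=1$, so $Z_\one(1)$ is the integral in \eqref{eq:chain}. Changing $k_j$ from $1$ to $L+1$ multiplies $Z_k$ by $r_j^L$.

\subsection{Integration by Parts}

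Fix $k\in\{1,\dots,L\}^n$ and $1\le a<L$. For a constant matrix $E$, let $\partial_E$ be the vector field $\partial_EP_a=EP_a+P_aE^T$, with the other matrices held fixed. It preserves $d^\times P_a$, and
\begin{equation}\label{eq:dS}
\partial_ES=2\tr E(M_a-M_{a+1}),\qquad \partial_E\log\det P_a=2\tr E .
\end{equation}
Therefore, for polynomial $F$,
\begin{equation}\label{eq:ibp}
t\bigl\langle F\tr E(M_a-M_{a+1})\bigr\rangle=(n_a-n_{a+1})(\tr E)\langle F\rangle+\langle\partial_EF\rangle .
\end{equation}

Fix $i$, and let $v_i^\vee$ be the cofactor vector, so that $v_i^\vee\cdot x$ is $D_k$ with its $i$th column replaced by $x$. Take $E=e_\beta e_\alpha^T$ and $F=v_i^\vee(\alpha)v_i(\beta)$ in \eqref{eq:ibp}, and sum over $\alpha$ and $\beta$. The only columns that move are those with $k_j=a+1$, and for these
\[
\partial_Ev_j=v_j(\alpha)e_\beta+1_{\beta=j}P_ae_\alpha .
\]
Their contributions to $\sum_{\alpha,\beta}\partial_EF$ are as follows.
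\begin{itemize}
\item If $j=i$, the two terms give $nD_k$ and $D_k$.
\item If $j\ne i$, the first term exchanges columns $i$ and $j$ and gives $-D_k$. The second gives zero, because $\sum_\alpha e_\alpha\wedge P_ae_\alpha=0$ for symmetric $P_a$.
\end{itemize}
With $m_{ia}=t\langle v_i^\vee\cdot M_av_i\rangle$, we have shown that $m_{ia}-m_{i,a+1}=c_{ia}Z_k$, where
\begin{equation}\label{eq:cia}
c_{ia}=n_a-n_{a+1}-\#\{j:k_j=a+1\}+(n+2)1_{k_i=a+1}.
\end{equation}
One of the $m_{ia}$ is known directly: $M_{k_i}v_i=P_{k_i}e_i$, so $m_{ik_i}=tZ_{k+e_i}$. Telescoping from this index,
\[
\sum_{a=1}^Lm_{ia}=LtZ_{k+e_i}+Z_k\sum_{a=1}^{L-1}(a-L1_{a\ge k_i})c_{ia}.
\]
The last sum equals $-L\nu_{k_i}-\sum_j(k_j-1-L1_{k_j>k_i})+(n+2)(k_i-1)$. We now sum over $i$, using $\sum_iv_i^\vee\cdot Mv_i=D_k\tr M$ and $\langle SD_k\rangle=-2Z_k'$. This gives
\[
-2tZ_k'=Lt\sum_iZ_{k+e_i}+\Bigl(-L\sum_i\nu_{k_i}+L\,\#\{i<j:k_i\ne k_j\}+2\sum_i(k_i-1)\Bigr)Z_k .
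\]
In terms of \eqref{eq:V} and the dimension $d=(L-1)n(n+1)/2$ of the integral,
\begin{equation}\label{eq:Zode}
-Z_k'=\frac L2\sum_iZ_{k+e_i}+\frac{V(k)+d/2}{t}Z_k .
\end{equation}

\subsection{Hessian Computation}

By \eqref{eq:dS}, a critical point of $S$ has $M_1=\dots=M_L$. Then $P_a=P_1^a$, and so $P_a=R^a$. This point is therefore the unique minimizer. Use coordinates $P_a=R^{a/2}e^{H_a}R^{a/2}$, with $H_a$ symmetric and $H_0=H_L=0$. At $H=0$ the measure has density $1$ in the entries $(H_a)_{ij}$, $i\le j$, and
\[
S=L\tr R+\sum_a\Bigl(\tr RH_a^2-\tr R^{1/2}H_aR^{1/2}H_{a-1}\Bigr)+O(|H|^3).
\]
The quadratic form splits over the pairs $(i,j)$. For $i<j$ its matrix is tridiagonal of size $L-1$, with diagonal $r_i+r_j$ and off-diagonal $-\sqrt{r_ir_j}$. The three-term recurrence shows that its leading minors are positive and that its determinant is $\delta_{ij}$. For $i=j$ the matrix is half of this one. Laplace's method gives $Z_k(t)\sim A(t)\prod_ir_i^{k_i-1}$ as $t\to\infty$, where
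\[
A(t)=2^{(L-1)n/2}(2\pi/t)^{d/2}\prod_is_i^{\bar n}\prod_{i\le j}\delta_{ij}^{-1/2}\,e^{-\frac{tL}2\sum_ir_i}.
\]

\subsection{Complete Result}

Set $u(t,k)=Z_k(t)/\bigl(A(t)\prod_ir_i^{k_i-1}\bigr)$. This takes the same value at $k_i=1$ and $k_i=L+1$, so we read each $k_i$ modulo $L$. Comparing \eqref{eq:chain} with \eqref{eq:q} gives $u(1,\one)=p(X)/q(X)$. Writing $\nabla_iu(k)=u(k+e_i)-u(k)$, equation \eqref{eq:Zode} becomes
\begin{equation}\label{eq:uode}
-u'=Gu+\frac Vtu,\qquad G=\frac L2\sum_ir_i\nabla_i,\qquad u(\infty,k)=1 .
\end{equation}
The operator $G$ generates the clocks, so the Feynman--Kac formula gives
\[
u(1,k)=\E_k\Bigl[u(T,\kappa(T))\exp\int_1^TV(\kappa(t))\frac{dt}t\Bigr].
\]
The state space is finite, so $u(T,\cdot)\to1$ uniformly, and
\begin{equation}\label{eq:FK}
u(1,k)=\lim_{T\to\infty}\E_k\exp\int_1^TV(\kappa(t))\frac{dt}t .
\end{equation}
This proves Proposition~\ref{prop:clock}. The Feynman--Kac formula on $[t,T]$, with $T$ large, also shows that $u(t,k)>0$ for all $t$ and $k$. \qed

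\subsection{First Correction in the Tail}\label{app:sharp}

We prove \eqref{eq:sharp}. Suppose $\nu=0$ and all $r_i=r$. The substitution $P_a\mapsto t^aP_a$ shows that $u(t,\one)$ is the value of $p/q$ at $t^{L/2}X$. Laplace's method gives an asymptotic series $u\sim1+u^{(1)}/t+u^{(2)}/t^2+\cdots$. By \eqref{eq:uode}, $u'$ also has such a series, so we may differentiate term by term. We get $Gu^{(1)}=-V$ and $u^{(1)}=Gu^{(2)}+Vu^{(1)}$.

Let a bar denote the uniform average over $k$. Then $\overline V=0$ and $\overline{u^{(1)}}=\overline{Vu^{(1)}}$. If $g$ solves $Gg=-V$ with $\bar g=0$, it follows that $u^{(1)}(\one)=g(\one)+\overline{Vg}$. The summands of \eqref{eq:V} involve disjoint sets of Fourier modes, so they contribute separately.

A pair term is $-\frac12\sum_\zeta\zeta^{k_i-k_j}$, summed over the $L$th roots of unity $\zeta\neq1$. On each mode, $-G$ acts as multiplication by $\frac{Lr}2|1-\zeta|^2$. Since $\sum_\zeta|1-\zeta|^{-2}=(L^2-1)/12$, the pair contributes $(-\frac12+\frac14)\frac{L^2-1}{6Lr}$.

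For a term $k_i-\frac{L+1}2$ the solution is $g=\frac{(k_i-1)(L+1-k_i)}{Lr}-\frac{L^2-1}{6Lr}$, which contributes $(-1+\frac12)\frac{L^2-1}{6Lr}$. Adding the $\binom n2$ terms of the first kind and the $n$ of the second gives \eqref{eq:sharp}. \qed

\section{Second Moment for Equal Widths}\label{app:upper}

Let $V_0$ be \eqref{eq:V} with $\nu=0$. We will identify $2V_0$ as the potential of a complex integral that can be evaluated exactly.

Repeat Appendix~\ref{app:clock} with Hermitian positive definite $P_a$, with $d^\times P=(\det P)^{-n}dP$, and with the weight
\[
e^{-tS}\prod_a(\det M_a)^{n_a},\qquad n_a=\frac{L-a}L .
\]
A complex combination of the fields $EP_a+P_aE^*$, taken for $E$ and for $\sqrt{-1}E$, acts on the entries by $\partial_EP_a=EP_a$. For this field \eqref{eq:ibp} holds unchanged. The second term of $\partial_Ev_j$ is now absent, so $n+2$ becomes $n+1$ in \eqref{eq:cia}. Also $\langle SD_k\rangle=-Z_k'$ and $-L\nu_a=a-\frac{L+1}2$. Hence
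\[
-Z_k'=L\sum_iZ_{k+e_i}+\frac{2V_0(k)+d/2}tZ_k,\qquad d=(L-1)n^2 .
\]
Again $d$ is the real dimension of the integral, and $P_a=R^a$ is the unique minimizer of $S$ and is nondegenerate. Dividing $Z_k$ by its Laplace asymptotic therefore gives a solution $u$ of \eqref{eq:uode} with $2G$ and $2V_0$ in place of $G$ and $V$.

We now evaluate $Z_\one$, following \citet{aik} and \citet{ks}. Let $Y_a(x)$ be the integral formed from the first $a$ factors of the weight, with $t=1$ and $P_a=\diag(x)$. Let $g_a(x)=x^{n_a}e^{-x}$, and let $\Delta$ be the Vandermonde determinant. The Harish-Chandra--Itzykson--Zuber formula states that
\[
\int_{U(n)}e^{-\tr(\diag(x)U\diag(y)^{-1}U^*)}dU\propto\frac{\det[e^{-x_i/y_j}]}{\Delta(x)\Delta(y^{-1})}.
\]
Diagonalizing $P_{a-1}$, with Jacobian proportional to $\Delta(y)^2$, we get
\[
\Delta(x)Y_a(x)\propto\int\det[g_a(x_i/y_j)]\,\Delta(y)Y_{a-1}(y)\prod_j\frac{dy_j}{y_j}.
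\]
Since $\Delta(x)Y_1(x)\propto\det[(x\partial_x)^{j-1}g_1(x_i)]$, Andr\'eief's identity and induction give
\[
\Delta(x)Y_L(x)\propto\det[(x\partial_x)^{j-1}g(x_i)],
\]
where $g$ is the Mellin convolution of $g_1,\dots,g_L$. By Gauss's multiplication formula, the Mellin transform of $g$ is $\prod_{a=0}^{L-1}\Gamma(s+a/L)\propto L^{-Ls}\Gamma(Ls)$. So $g(x)\propto e^{-Lx^{1/L}}$, and
\[
Y_L(x)\propto\frac{\Delta(x^{1/L})}{\Delta(x)}\,e^{-L\sum_ix_i^{1/L}},
\]
extended to repeated $x_i$ by continuity.

By scaling, $Z_\one(t)$ is a power of $t$ times $Y_L(t^Lr_1^L,\dots,t^Lr_n^L)$. Thus $u(t,\one)$ is a constant times a power of $t$. It tends to $1$, so it is identically $1$. Finally replace each $r_i$ by $r_i/2$, so that the clocks have rates $Lr_i/2$. Then \eqref{eq:FK} reads $\E_\one\exp\int_1^T2V_0(\kappa(t))\,dt/t\to1$. \qed

\section{Width Correction Computation}\label{app:width}

From now on $C$ denotes constants depending only on $L$, as do the constants in $O(\cdot)$. We move along the ray $t^{L/2}X$, $t\ge1$. Thus $r_i$ stands for $ts_i^{2/L}$, the quantities $b,z_i,\Lambda,\Psi$ depend on $t$, and a dot means $t\,d/dt$. They are smooth in $t$, because \eqref{eq:Lambda} is smooth and strongly convex. Put
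\[
w_{ia}=z_i+b_a,\qquad \rho_i=\Bigl(\sum_a\frac1{w_{ia}}\Bigr)^{-1},\qquad \mu_{ia}=\frac{\rho_i}{w_{ia}},\qquad \bar\mu_{ia}=\mu_{ia}-\frac1L,\qquad \varepsilon_i=\frac N{N+r_i}.
\]
Each $\mu_i$ is a probability vector in $\R^L$, and $\partial z_i/\partial b_a=-\mu_{ia}$. The minimizer in \eqref{eq:Lambda} therefore satisfies
\begin{equation}\label{eq:foc}
y:=b-\nu=\sum_i\bar\mu_i .
\end{equation}
Subtracting two coordinates gives
\begin{equation}\label{eq:gaps}
\nu_a-\nu_c=(b_a-b_c)\Bigl(1+\sum_i\frac{\rho_i}{w_{ia}w_{ic}}\Bigr).
\end{equation}
So $b_a=b_c$ exactly when $\nu_a=\nu_c$, and always $|b_a-b_c|\le N$. As $r_i$ is the geometric mean of the $w_{ia}$, we have $|w_{ia}-r_i|\le N$. Moreover
\[
\max_a\mu_{ia}-\min_a\mu_{ia}\le1-\frac{\min_aw_{ia}}{\max_aw_{ia}}\le\min\Bigl(1,\frac N{r_i}\Bigr),
\]
and hence $|\bar\mu_i|\le C\varepsilon_i$.

\begin{lemma}\label{lem:motion}
For all $i$ and $a$,
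\[
\Bigl|\frac{\dot w_{ia}}{w_{ia}}-1\Bigr|\le C\varepsilon_i,\qquad |\dot\mu_i|\le C\varepsilon_i\sqrt{\rho_i} .
\]
Furthermore $\Psi(X)=\frac L2\int_1^\infty\Lambda\,\frac{dt}t$.
\end{lemma}

\begin{proof}
\emph{A common velocity field.} Consider the rational functions
\[
\ell(z)=\sum_a\frac1{z+b_a},\qquad B(z)=L-\sum_a\frac{\dot b_a}{z+b_a},\qquad \omega(z)=\frac{B(z)}{\ell(z)} .
\]
Differentiating $\prod_a(z_i+b_a)=r_i^L$ gives $\dot z_i=\omega(z_i)$. Equal coordinates of $b$ have equal derivatives by \eqref{eq:gaps}, so $-\dot b_a=\omega(-b_a)$. Thus the points $z_i$ and $-b_a$ all move with velocity $\omega$. At fixed $z$ we have $\dot\ell=-B'=-(\omega\ell)'$. Since $\rho_i=1/\ell(z_i)$, it follows that $\dot\rho_i=\rho_i\omega'(z_i)$.

The zeros of $\ell$ are simple and real, one between each two consecutive distinct values $-b_a$. There are at most $L-1$ of them, all smaller than every $z_i$. To a zero $\alpha$ attach the vector $\theta=\theta(\alpha)$ with $\theta_a=-1/(\alpha+b_a)$. Then
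\begin{equation}\label{eq:theta}
\sum_a\theta_a=0,\qquad b\cdot\theta=-L,\qquad \ell'(\alpha)=-|\theta|^2,\qquad \bar\mu_i\cdot\theta=\mu_i\cdot\theta=\frac1{z_i-\alpha},
\end{equation}
the last by partial fractions. Expanding $\omega$ at infinity and using $\sum_ab_a=\sum_a\dot b_a=0$, we find
\begin{equation}\label{eq:omega}
\omega(z)=z+\sum_\alpha\frac{g_\alpha}{z-\alpha},\qquad g_\alpha=-\frac{B(\alpha)}{|\theta|^2},\qquad \sum_\alpha g_\alpha=\frac{b\cdot\dot b-|b|^2}L .
\end{equation}
If two points $x,x'$ move with velocity $\omega$, the logarithmic derivative of their difference is
\begin{equation}\label{eq:diff}
\frac{\omega(x)-\omega(x')}{x-x'}=1-\sum_\alpha\frac{g_\alpha}{(x-\alpha)(x'-\alpha)} .
\end{equation}

\emph{The residues.} Let $\sigma(z)=z-\sum_j\rho_j/(z-z_j)$. We claim that the rational function
\[
\ell\cdot(\dot\sigma+\omega\sigma')=\ell\dot\sigma+B\sigma'
\]
is identically $L$. Its only possible poles are the $z_j$ and the $-b_a$. At $z_j$ the double and simple poles cancel, because $\dot z_j=\omega(z_j)$ and $\dot\rho_j=\rho_j\omega'(z_j)$. By \eqref{eq:foc}, $\sigma(-b_a)=n/L-\nu_a$ does not depend on $t$. Hence $\dot\sigma+\omega\sigma'$ vanishes at $-b_a$, which cancels the simple pole of $\ell$. The limit at infinity is $L$, and the claim follows. Evaluating at $\alpha$ gives, for every $i$,
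\[
0<B(\alpha)=\frac L{\sigma'(\alpha)}\le\frac L{1+\rho_i/(z_i-\alpha)^2}.
\]

\emph{The two bounds.} By \eqref{eq:diff}, and since $\mu_{ia}=\rho_i/w_{ia}$,
\[
\frac{\dot w_{ia}}{w_{ia}}-1=-\sum_\alpha\frac{g_\alpha\theta_a}{z_i-\alpha},\qquad \dot\mu_{ia}=\sum_\alpha\frac{\rho_i}{z_i-\alpha}\cdot\frac{g_\alpha\theta_a}{z_i-\alpha}.
\]
The last identity in \eqref{eq:theta} gives $1/(z_i-\alpha)\le|\bar\mu_i||\theta|$, so $|g_\alpha\theta_a|/(z_i-\alpha)\le B(\alpha)|\bar\mu_i|$. Both bounds now follow from $B(\alpha)\le L$ and $B(\alpha)\rho_i/(z_i-\alpha)\le\frac L2\sqrt{\rho_i}$.

\emph{The integral.} Let $\mathcal E$ be twice the total of the three sums in \eqref{eq:Psi}. We differentiate it using \eqref{eq:diff}. This also covers $r_i=r_j$, where the quotient is $L\rho_i/r_i$ and has logarithmic derivative $\omega'(z_i)-1$. We use the identities
\[
\sum_i\frac1{z_i-\alpha}=y\cdot\theta,\qquad \sum_{a<c}(\nu_a-\nu_c)^2=L|\nu|^2,\qquad \sum_{a<c}(\nu_a-\nu_c)^2\theta_a\theta_c=-(\nu\cdot\theta)^2 .
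\]
Together with \eqref{eq:theta} and \eqref{eq:omega}, they give
\[
\dot{\mathcal E}=-\frac L2|\nu|^2-\frac12\sum_\alpha g_\alpha(y\cdot\theta+\nu\cdot\theta)^2=\frac L2\bigl(|b|^2-|\nu|^2-b\cdot\dot b\bigr).
\]
Since $b$ is a minimizer, $\dot\Lambda$ may be computed with $b$ frozen. The derivative of $z_i$ is then $L\rho_i=\sum_a\mu_{ia}w_{ia}=z_i+\bar\mu_i\cdot b$, so
\[
\dot\Lambda=\sum_i(z_i-r_i)+y\cdot b=\Lambda+\tfrac12\bigl(|b|^2-|\nu|^2\bigr).
\]
As $2\Psi=\mathcal E+\frac L4(|b|^2-|\nu|^2)-L\Lambda$, we conclude that $\dot\Psi=-\frac L2\Lambda$.

Finally let $t\to\infty$. Then $\bar\mu_i\to0$, $b\to\nu$, $z_i-r_i\to0$ and $\partial_rz\to1$. Since $\sum_a\nu_a=0$, each of the five terms of \eqref{eq:Psi} tends to zero. Integrating $\dot\Psi$ completes the proof.
\end{proof}

The integral formula also explains the size of $\Psi$. Suppose $|\nu|$ is of order $n$, and all $r_i$ are at most of order $n$ at $t=1$. By \eqref{eq:gaps}, $|b|\le|\nu|$. For $1\le t\le2$, either $|b-\nu|\ge|\nu|/2$ or $|b|\ge|\nu|/2$. In the second case each $z_i-r_i$ is at least of order $n$, because $z(r,b)-r$ is homogeneous of degree one, and continuous and positive for $r\ge0$, $b\ne0$. In both cases $\Lambda$ is at least of order $n^2$, and therefore so is $\Psi$.

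\section{Normal Product Density Estimate}\label{app:main}

We prove Theorem~\ref{thm:main}. The plan is to bound two averages of a transform of $u$ over the clock positions, and then to pass from averages to the point $k=\one$. We keep the notation of Appendix~\ref{app:width} and put $\varepsilon=\sum_i\varepsilon_i$, so that
\begin{equation}\label{eq:inteps}
\int_1^\infty\varepsilon\,\frac{dt}t=\Err(X).
\end{equation}
For a function $f$ of $k$, let $\osc_if$ be its maximum minus its minimum over $k_i$, with the other coordinates fixed.

\subsection{Change of Measure}

Define $\phi_i(1)=1$ and $\phi_i(a+1)=\phi_i(a)w_{ia}/r_i$. This is consistent modulo $L$, because $\prod_aw_{ia}=r_i^L$. Write $u=\Phi f$, where $\Phi(k)=\prod_i\phi_i(k_i)$. Then $f>0$, $f(1,\one)=p(X)/q(X)$, and $f\to1$ as $t\to\infty$. From \eqref{eq:uode},
\[
-\frac2L\dot f=\mathcal Gf+\Bigl(\sum_i(z_i-r_i+b_{k_i})+\frac2LV+\frac2L\frac{\dot\Phi}\Phi\Bigr)f,\qquad \mathcal G=\sum_iw_{ik_i}\nabla_i .
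\]
By Lemma~\ref{lem:motion}, $\dot\Phi/\Phi=O(\varepsilon)$.

Introduce the vectors $\xi_i=e_{k_i}-\mu_i$ and $\eta_i=\xi_i+\bar\mu_i$ in $\R^L$, and the vector $\lambda$ with $\lambda_a=(2a-L-1)/L$. Since $\eta_i\cdot\eta_j=1_{k_i=k_j}-1/L$, we have
\[
\sum_ib_{k_i}+\frac2LV=-\sum_{i<j}\eta_i\cdot\eta_j+(y+\lambda)\cdot\sum_i\eta_i
=\frac12|y|^2+Q+\sum_i\bar\mu_i\cdot\Bigl(\xi_i+\lambda+\frac12\bar\mu_i\Bigr),
\]
where the second equality uses \eqref{eq:foc} and
\[
Q=-\sum_{i<j}\xi_i\cdot\xi_j+\lambda\cdot\sum_i\xi_i .
\]
Because $|\bar\mu_i|\le C\varepsilon_i$, we arrive at
\begin{equation}\label{eq:fode}
-\frac2L\dot f=\mathcal Gf+\bigl(\Lambda+Q+O(\varepsilon)\bigr)f,
\end{equation}
uniformly in $k$. Let $\E_\mu$ be expectation under the product measure $\mu=\bigotimes_i\mu_i$, which depends on $t$. Under $\mu$ the $\xi_i$ are independent and centered, so $\E_\mu Q=0$. Below we also use that $\mu_{ia}w_{ia}=\rho_i$ does not depend on $a$.

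\subsection{Lower Bound}

Fix all coordinates but $k_i$, and let $d_1,\dots,d_L$ be the increments of $\log f$ around the cycle. They sum to zero, and their positive parts sum to at least $o_i:=\osc_i\log f$. Hence
\[
\sum_a(e^{d_a}-1)\ge\frac12\sum_a(d_a^+)^2\ge\frac{o_i^2}{2L},
\qquad\text{and so}\qquad
\E_\mu\frac{\mathcal Gf}f\ge\sum_i\frac{\rho_i}{2L}\E_\mu o_i^2 .
\]
By Lemma~\ref{lem:motion}, the motion of $\mu_i$ changes $\E_\mu\log f$ at a rate of at most $C\varepsilon_i\sqrt{\rho_i}\,\E_\mu o_i$. Dividing \eqref{eq:fode} by $f$ and averaging, we obtain
\[
-t\frac d{dt}\E_\mu\log f\ge\frac L2\Lambda-C\varepsilon+\sum_i\E_\mu\Bigl[\frac{\rho_i}4o_i^2-C\varepsilon_i\sqrt{\rho_i}\,o_i\Bigr]\ge\frac L2\Lambda-C\varepsilon .
\]
The last step completes the square and uses $\varepsilon_i^2\le\varepsilon_i$. Integrating, by Lemma~\ref{lem:motion} and \eqref{eq:inteps},
\begin{equation}\label{eq:low}
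\max_k\log f(1,k)\ge\Psi(X)-C\,\Err(X).
\end{equation}

\subsection{Upper Bound}

The potential $Q$ can be positive and of order $n$. The next lemma shows that the motion of the clocks compensates for this.

\begin{lemma}\label{lem:form}
Every real function $f$ of $k$ satisfies $\E_\mu[f\,\mathcal Gf+Qf^2]\le C\varepsilon\,\E_\mu f^2$.
\end{lemma}
\begin{proof}
Summing by parts around each cycle gives
\begin{equation}\label{eq:dirichlet}
\E_\mu[f\,\mathcal Gf]=-\sum_i\frac{\rho_i}2\E_\mu\sum_{k_i}(\nabla_if)^2\le-\sum_i\frac{\rho_i}{2L}\E_\mu(\osc_if)^2 .
\end{equation}
Let $\E_i$ average over $k_i$ alone, and let $\beta$ be a vector that does not depend on $k_i$. Since $\E_i\xi_i=0$ and $|\xi_i|\le\sqrt2$,
\begin{equation}\label{eq:cov}
\begin{split}
\E_i[f^2\,\xi_i\cdot\beta]=\E_i\bigl[(f^2-(\E_if)^2)\,\xi_i\cdot\beta\bigr]
&\le2\sqrt2\,|\beta|\,(\osc_if)(\E_if^2)^{1/2}\\
&\le\frac{\rho_i}{2L}(\osc_if)^2+\frac{4L}{\rho_i}|\beta|^2\,\E_if^2 .
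\end{split}
\end{equation}

Call $i$ \emph{fast} if $r_i\ge48L^2N$, and \emph{slow} otherwise. The number of slow indices is at most $C\varepsilon$. A fast index has $w_{ia}\ge r_i/2$ for all $a$, so $\rho_i\ge r_i/(2L)$. Since $n\le N$, the number $\gamma=\sum_{i\text{ fast}}4L/\rho_i$ satisfies $\gamma\le1/6$ and $n\gamma\le C\varepsilon$.

Let $S_{\rm f}$ and $S_{\rm s}$ be the sums of $\xi_i$ over the fast and the slow indices. Let $Q_{\rm f}$ and $Q_{\rm s}$ be $Q$ with all indices restricted to the respective class. Then $Q=Q_{\rm s}+Q_{\rm f}-S_{\rm s}\cdot S_{\rm f}$, and
\[
Q_{\rm s}\le-\tfrac12|S_{\rm s}|^2+C\varepsilon,\qquad Q_{\rm f}\le-\tfrac12|S_{\rm f}|^2+Cn .
\]
We split $Q$ as
\[
Q=Q_{\rm s}+2\gamma Q_{\rm f}+\sum_{i\text{ fast}}\xi_i\cdot\beta_i,\qquad
\beta_i=(1-2\gamma)\Bigl(\lambda-\frac{S_{\rm f}-\xi_i}2\Bigr)-S_{\rm s}.
\]
The vector $\beta_i$ does not depend on $k_i$, and $|\beta_i|^2\le C+|S_{\rm f}|^2+3|S_{\rm s}|^2$. By \eqref{eq:dirichlet} and \eqref{eq:cov},
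\[
\E_\mu[f\,\mathcal Gf+Qf^2]\le\E_\mu\Bigl[f^2\Bigl(Q_{\rm s}+2\gamma Q_{\rm f}+\gamma\bigl(C+|S_{\rm f}|^2+3|S_{\rm s}|^2\bigr)\Bigr)\Bigr].
\]
The terms in $|S_{\rm f}|^2$ cancel, and the coefficient of $|S_{\rm s}|^2$ is $3\gamma-\frac12\le0$. What remains is at most $C\varepsilon\,\E_\mu f^2$.
\end{proof}

Since $\mu_{ia}$ is proportional to $r_i/w_{ia}$, Lemma~\ref{lem:motion} gives $|\dot\mu_{ia}/\mu_{ia}|\le C\varepsilon_i$. Together with \eqref{eq:fode} and Lemma~\ref{lem:form}, this yields
\[
-t\frac d{dt}\log\E_\mu f^2\le L\Lambda+C\varepsilon .
\]
Integrating as before,
\begin{equation}\label{eq:up}
\min_k\log f(1,k)\le\Psi(X)+C\,\Err(X).
\end{equation}

\subsection{Dependence on the Starting Position}

\begin{lemma}\label{lem:osc}
At $t=1$ we have $\osc_i\log f\le C\log(1+N/r_i)$.
\end{lemma}
\begin{proof}
In this proof $r_i=s_i^{2/L}$. Each step around the cycle multiplies $\phi_i$ by at most $1+N/r_i$, so $\osc_i\log\Phi\le L\log(1+N/r_i)$. It remains to treat $u$, for which we use \eqref{eq:FK}.

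Condition on the paths of all clocks except the $i$th. Let $h=1/(N+r_i)$, $t_j=1+jh$ and $T=t_J$. Let $\psi_j(a)$ be the conditional expectation of $\exp\int_{t_j}^TV\,dt/t$ given $\kappa_i(t_j)=a$. By \eqref{eq:V}, $\osc_iV\le2LN$. Hence
\[
\osc\log\psi_j\le2LNh+\osc\log\Pi\psi_{j+1},
\]
where $\Pi$ is the transition matrix of $\kappa_i$ over time $h$.

The number of ticks in that time is Poisson with mean $Lr_ih/2\le L/2$. So every entry of $\Pi$ is at least $\vartheta=C^{-1}(r_ih)^{L-1}$. For positive $\psi$ this gives
\[
\vartheta\max\psi+(1-\vartheta)\min\psi\le\Pi\psi\le\max\psi .
\]
By the weighted inequality of means, $\osc\log\Pi\psi\le\min\{\log(1/\vartheta),\,(1-\vartheta)\osc\log\psi\}$. Starting from $\psi_J=1$, we obtain
\[
\osc\log\psi_0\le\min\{2L+\log(1/\vartheta),\ 2LNh/\vartheta\}\le C\log(1+N/r_i),
\]
using the first bound when $r_i\le N$ and the second when $r_i>N$. This bounds the ratios $\psi_0(a)/\psi_0(a')$ uniformly. The bound survives averaging over the other clocks and letting $J\to\infty$.
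\end{proof}

\subsection{Complete Result}

By Lemma~\ref{lem:osc}, the maximum and the minimum of $\log f(1,\cdot)$ differ by at most $C\,\Err(X)$. With \eqref{eq:low} and \eqref{eq:up}, every value of $\log f(1,\cdot)$ is therefore within $C\,\Err(X)$ of $\Psi(X)$. The value at $k=\one$ is $\log(p(X)/q(X))$, and Theorem~\ref{thm:main} follows. \qed

\section{Divergence from the Nuclear Norm Distribution}\label{app:kl}

We prove Theorem~\ref{thm:kl}; implied constants may now depend on $c$. Let $X\sim\mathrm{NND}_n$. Its singular values have density proportional to $e^{-\sum_is_i}\prod_{i<j}|s_i^2-s_j^2|$, and $\|X\|_*$ is Gamma distributed with mean $n^2$ \citep[Propositions 3.2 and 3.4]{sw}. We use two published results on the unit ball $\mathcal B_n$ of the nuclear norm in $\R^{n\times n}$.
\begin{enumerate}
\item[(i)] $\mathrm{vol}(\mathcal B_n)^{1/n^2}\sim\frac\pi2\sqrt{2\pi}\,e^{1/4}n^{-3/2}$ \citep{kpt1}.
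\item[(ii)] For a uniform point of $\mathcal B_n$, the empirical law of $n$ times the singular values converges weakly, in probability, to the Ullman law on the half-line with mean one \citep{kpt2}. This is the law of $\Sigma=\pi U|\cos\Theta|$, where $U$ and $\Theta$ are independent and uniform on $[0,1]$ and $[0,\pi]$.
\end{enumerate}
The matrix $X$ is a uniform point of $\mathcal B_n$ times an independent Gamma variable of shape $n^2+1$. So the empirical law of the $s_i/n$ has the limit in (ii). The normalizing constant of $\mathrm{NND}_n$ is $(n^2)!\,\mathrm{vol}(\mathcal B_n)$, so by (i) its entropy is
\begin{equation}\label{eq:entropy}
n^2\Bigl(\frac12\log(2\pi n)+\log\frac\pi2+\frac14+o(1)\Bigr).
\end{equation}

\subsection{Small Singular Values}

Integrating by parts with $\varphi(s)=\min(s/\epsilon,1)$ gives
\[
n\ge\E\sum_i\varphi(s_i)=\E\sum_i\varphi'(s_i)+2\,\E\sum_{i<j}\frac{s_i\varphi(s_i)-s_j\varphi(s_j)}{s_i^2-s_j^2}.
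\]
All terms on the right are nonnegative. The first sum shows that $\E\#\{i:s_i<\epsilon\}\le n\epsilon$, whence $\E\sum_i\log^+(1/s_i)\le n$. The second, with Fatou's lemma as $\epsilon\to0$, shows that $\E\sum_{i\ne j}(s_i+s_j)^{-1}\le n$.

These bounds and Corollary~\ref{cor:two} give $\E\log p(X/c)=\E\log q(X/c)+O(n)$. Together with $\E\sum_is_i=n^2$, they also make $\log((s_i+s_j)/n)$ uniformly integrable for a uniformly chosen pair $i\ne j$, and they show that $\E\sum_i|\log s_i|=O(n\log n)$. Therefore
\[
\E\sum_{i\le j}\log(s_i+s_j)=\frac{n^2}2\bigl(\log n+I+o(1)\bigr),\qquad I=\E\log(\Sigma+\Sigma'),
\]
where $\Sigma'$ is an independent copy of $\Sigma$.

\subsection{The Pair Integral}

With $Y=\log(\Sigma/\Sigma')$ we have $I=\E\log\Sigma+\E\log(2\cosh(Y/2))$, and $\E\log\Sigma=\log\frac\pi2-1$. The beta integral gives
\[
\E\cos(xY)=\bigl|\E\,\Sigma^{\sqrt{-1}\,x}\bigr|^2=\frac1{1+x^2}\cdot\frac{\tanh(\pi x/2)}{\pi x/2}.
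\]
We use three classical integrals:
\begin{gather*}
\log\Bigl(2\cosh\frac y2\Bigr)=\int_0^\infty\Bigl(\frac1{\pi x^2}-\frac{\cos xy}{x\sinh\pi x}\Bigr)dx,\\
\int_0^\infty\frac{\tanh^2(\pi x/2)}{x^2}\,dx=\frac{7\zeta(3)}\pi,\qquad
\int_0^\infty\frac{dx}{(1+x^2)\cosh^2(\pi x/2)}=\frac\pi6 .
\end{gather*}
The first integrand is nonnegative, so we may average it over $y=Y$. Its average is $1/\pi$ times the sum of the other two integrands. Hence
\[
I=\log\frac\pi2-\frac56+\frac{7\zeta(3)}{\pi^2}.
\]

\subsection{Complete Result}

Stirling's formula gives $-\log c_0=n^2\bigl(\frac12\log2\pi+\frac14\log n-\frac38+o(1)\bigr)$. The density of $\mathrm{NP}_n(c)$ is $c^{-n^2}p(X/c)$, so
\[
-\frac1{n^2}\E\log\bigl(c^{-n^2}p(X/c)\bigr)=\frac1c+\frac34\log c+\frac12\log(2\pi n)-\frac38+\frac I4+o(1).
\]
Subtracting $n^{-2}$ times \eqref{eq:entropy} gives the stated limit. Its derivative in $c$ is $(3c-4)/(4c^2)$, so the unique minimum is at $c=4/3$. \qed

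\end{document}
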